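# Jumps of projective retractions on closed sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural way to follow a tangent direction on a closed set is to project the tangent half-line onto the set. Olikier (2024) proved that, on the variety of matrices of bounded rank, the resulting trajectory can be forced to jump, whatever the nonzero starting point and the prescribed positive time. This paper gives a short, self-contained proof of that theorem. Specifically, the monotonicity of the projection map reduces it to exhibiting two nearest points of a single permutation matrix padded with zeros.

## 1. Introduction

A retraction turns a point of a set and a tangent vector at that point into a trajectory on the set. On a submanifold of a Euclidean vector space, one is obtained locally by adding the vector to the point and projecting the sum (Absil and Malick, 2012, Proposition 5). For closed sets, two definitions are in use. Hosseini and Uschmajew (2019, §3.1.2) prescribe only the initial position and velocity of each trajectory. Schneider and Uschmajew (2015, Definition 2.4) also ask for its continuity.

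Olikier (2024) showed that the difference matters on the determinantal variety

$$\mathbb{R}_{\le r}^{m\times n} := \{X\in\mathbb{R}^{m\times n} \mid \operatorname{rank}X\le r\},\qquad 1\le r<\min\{m,n\}.$$

The main theorem of that paper (Proposition 3 there) provides, for every nonzero $X$ in the variety and every $t_*>0$, a tangent vector $Z$ such that no choice of nearest points to $X+tZ$ is continuous at $t=t_*$. Its proof, which appears to be the only one in the literature, computes the trajectory on both sides of $t_*$. It takes $Z$ from the formula for the tangent cone (Schneider and Uschmajew, 2015, Theorem 3.2) and determines the singular values and vectors of $X+tZ$ as functions of $t$. It then orders the singular values on two intervals, applies the Eckart–Young theorem on each, and compares the one-sided limits.

The purpose of the present paper is to prove the same statement without computing the trajectory. Two observations make this possible.

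First, on any closed set, a jump can be detected at the time $t_*$ alone: it suffices that two nearest points have different components along the direction of motion (Section 3). This follows from the classical monotonicity of the projection map.

Second, the half-line can be aimed at a zero-padded permutation matrix that does not depend on the rank or the singular values of $X$ (Section 4). Its distance to the variety is immediate, and no singular values have to be ordered.

Up to scaling, the constant $2\times2$ blocks used below already occur in Olikier's example, at $t_*$ and in the two limits. What is new is the argument built on them, which needs neither the Eckart–Young theorem nor the formula for the tangent cone. A singular value decomposition (SVD) is used once, to choose coordinates.

Section 2 fixes the terminology. Section 5 recalls why the jumps do not prevent a line search from terminating, and Section 6 concludes. In what follows, $C$ denotes a nonempty closed set in a Euclidean vector space $(\mathcal{E},\langle\cdot,\cdot\rangle)$ with norm $\|\cdot\|$. Matrix spaces carry the Frobenius inner product.

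## 2. Notions from variational analysis

The terminology is that of Rockafellar and Wets (1998).

### 2.1 Projections and selections

For $y\in\mathcal{E}$, the *projection* $P_C(y)$ is the nonempty set of points of $C$ nearest to $y$. Given $x,v\in\mathcal{E}$, a *selection* of $t\mapsto P_C(x+tv)$ is a function $s:[0,\infty)\to C$ with $s(t)\in P_C(x+tv)$ for all $t\ge0$.

### 2.2 Tangent vectors

The *tangent cone* $T_C(x)$ at $x\in C$ consists of the limits of quotients $(x_i-x)/t_i$ with $x_i\in C$ and $t_i\to0^+$. It is invariant under multiplication by positive scalars. In particular, $v\in T_C(x)$ if some function $\gamma:[0,\varepsilon)\to C$, with $\varepsilon>0$, satisfies $\gamma(t)=x+tv+o(t)$ as $t\to0^+$. If every tangent vector at every point arises in this way, $C$ is called *geometrically derivable*.

## 3. A jump criterion on closed sets

This section recalls how projections yield retractions and gives a sufficient condition for their trajectories to jump.

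**Definition 1** (Hosseini and Uschmajew, 2019, §3.1.2). A *retraction* on $C$ assigns to each $x\in C$ and $v\in T_C(x)$ a point $R(x,v)\in C$, in such a way that $R(x,tv)=x+tv+o(t)$ as $t\to0^+$.

If $C$ is geometrically derivable, any choice $R(x,v)\in P_C(x+v)$ is a retraction, called *projective* (Olikier, 2024, Proposition 2). Indeed, $R(x,tv)$ is at least as close to $x+tv$ as the point $\gamma(t)$ of Section 2.2.

The next criterion is a direct consequence of the monotonicity of $P_C$ (Rockafellar and Wets, 1998, Corollary 12.20), whose short proof is included. Monotonicity is an established tool for studying discontinuities of projections; see, e.g., Frerking and Westphal (1989). The criterion is also closely related to von Mises's formula for the directional derivatives of the distance function, recalled in Białożyt (2020).

**Proposition 2.** *Let $x,v\in\mathcal{E}$ and $t_*>0$. If $\langle v,\cdot\rangle$ is not constant on $P_C(x+t_*v)$, then no selection of $t\mapsto P_C(x+tv)$ is continuous at $t_*$.*

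**Proof.** Let $s$ be a selection, $y:=x+t_*v$, and $p\in P_C(y)$. For all $t\ge0$, since $s(t)$ is nearest to $x+tv$ and $p$ is nearest to $y$,

$$\begin{aligned}
0&\le\|x+tv-p\|^2-\|x+tv-s(t)\|^2\\
&=\|y-p\|^2-\|y-s(t)\|^2+2(t-t_*)\langle v,s(t)-p\rangle\\
&\le2(t-t_*)\langle v,s(t)-p\rangle.
\end{aligned}$$

Thus $\langle v,s(t)\rangle\le\langle v,p\rangle$ for $t<t_*$, and $\langle v,s(t)\rangle\ge\langle v,p\rangle$ for $t>t_*$. Continuity of $s$ at $t_*$ would give $\langle v,p\rangle=\langle v,s(t_*)\rangle$ for every $p\in P_C(y)$, contrary to the hypothesis. ∎

## 4. Jumps on the determinantal variety

This section proves the main theorem by checking the hypothesis of Proposition 2.

**Proposition 3** (Olikier, 2024, Proposition 3). *Let $C=\mathbb{R}_{\le r}^{m\times n}$, let $X\in C$ be nonzero, and let $t_*>0$. Then, for some $Z\in T_C(X)$, no selection of $t\mapsto P_C(X+tZ)$ is continuous at $t_*$.*

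**Proof.** It suffices to treat $t_*=1$, since $Z$ can afterwards be divided by $t_*$.

For square matrices $A$ and $B$ of orders $2$ and $r-1$, let $A\oplus B$ be the $m\times n$ matrix with $\operatorname{diag}(A,B)$ in its upper left corner and zeros elsewhere; $B$ is absent if $r=1$. If $A$ is singular, then $A\oplus B\in C$.

Multiplication on either side by an orthogonal matrix is a linear isometry that preserves $C$. By an SVD with suitably ordered diagonal, we may therefore assume that

$$X=\begin{bmatrix}\sigma&0\\0&0\end{bmatrix}\oplus D,\qquad\sigma\ne0.$$

Define

$$Y:=\begin{bmatrix}0&1\\1&0\end{bmatrix}\oplus I_{r-1},\qquad
Q_\pm:=\begin{bmatrix}\pm1/2&1/2\\1/2&\pm1/2\end{bmatrix}\oplus I_{r-1},\qquad
Z:=Y-X.$$

*The matrix $Z$ is tangent to $C$ at $X$.* For $t\in[0,1)$,

$$X+tZ=\begin{bmatrix}(1-t)\sigma&t\\t&0\end{bmatrix}\oplus\big((1-t)D+tI_{r-1}\big).$$

Replacing the zero in the first block with $t^2/((1-t)\sigma)$ makes that block singular. This gives a point $\gamma(t)\in C$ with $\gamma(t)=X+tZ+O(t^2)$, so $Z\in T_C(X)$.

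*Both $Q_+$ and $Q_-$ lie in $P_C(Y)$.* Their first blocks are singular, so $Q_\pm\in C$, and $\|Y-Q_\pm\|=1$. No $M\in C$ is closer to $Y$. Indeed, the first $r+1$ columns of $M$ are linearly dependent, so $Mw=0$ for a unit vector $w\in\mathbb{R}^n$ supported on the first $r+1$ coordinates. The first $r+1$ columns of $Y$ are orthonormal, whence

$$\|Y-M\|\ge\|(Y-M)w\|=\|Yw\|=1.$$

Finally,

$$\langle Z,Q_+-Q_-\rangle=\langle Y-X,\;I_2\oplus0\rangle=-\sigma\ne0.$$

Hence $\langle Z,\cdot\rangle$ is not constant on $P_C(Y)=P_C(X+Z)$, and Proposition 2 applies. ∎

If $R$ is a projective retraction on $\mathbb{R}_{\le r}^{m\times n}$, then $t\mapsto R(X,tZ)$ is one of the selections in Proposition 3. Consequently, $R$ fails the continuity requirement of Schneider and Uschmajew (2015, Definition 2.4).

The assumption $X\ne0$ cannot be removed. As $C$ is a closed cone, $T_C(0)=C$, so $P_C(tZ)=\{tZ\}$ for all $Z\in T_C(0)$ and $t\ge0$.

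The proof also covers the variant for symmetric matrices of rank at most $r$ mentioned in Olikier (2024, Figure 1). An orthogonal diagonalization replaces the SVD, and $\sigma$ is any nonzero eigenvalue of $X$. Nothing else changes, because $Y$, $Z$, $Q_\pm$, and $\gamma(t)$ are symmetric.

## 5. On line search along discontinuous trajectories

For completeness, this section recalls why the backtracking line search terminates in spite of such jumps. The result and its argument are those of Olikier (2024, Proposition 4), which extends Schneider and Uschmajew (2015, Proposition 2.8).

Let $R$ be a retraction on $C$, let $f:\mathcal{E}\to\mathbb{R}$ be continuously differentiable, and let $\beta,c\in(0,1)$. If $x\in C$ and $v\in T_C(x)$ satisfy $\langle\nabla f(x),v\rangle<0$, then

$$f(R(x,tv))-f(x)-ct\langle\nabla f(x),v\rangle=(1-c)t\langle\nabla f(x),v\rangle+o(t).$$

The left-hand side is therefore nonpositive on some interval $[0,\alpha_*]$ with $\alpha_*>0$; that is, the Armijo condition holds there. Backtracking through $\alpha,\alpha\beta,\alpha\beta^2,\dots$ from any $\alpha>0$ rejects only steps larger than $\alpha_*$. It thus makes at most $\max\{0,\lceil\ln(\alpha_*/\alpha)/\ln\beta\rceil\}$ reductions and accepts a step no smaller than $\min\{\alpha,\beta\alpha_*\}$.

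## 6. Conclusion

The discontinuity of projective retractions on the determinantal variety rests on two facts. On any closed set, the projection of a half-line jumps at a positive time if the direction of motion distinguishes two nearest points at that time (Proposition 2). On the determinantal variety, every nonzero point has a tangent half-line that meets this condition at a matrix which, in suitable orthonormal bases, is a zero-padded permutation matrix (Proposition 3). Since the criterion requires only two nearest points of one point, it may also be useful on sets whose projection has no closed form, such as low-rank tensor varieties.
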